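\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\impl}{\supset}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\sol}[2]{\Sp(\seq{#1}{#2})}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\gfp}{\mathsf{gfp}\,}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\R}{\mathrel{R}}

\begin{document}

\title{The Equivalence Theorem of Coinductive Proof Search\\ by a Single Bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esp\'{\i}rito Santo, Matthes and Pinto describe proof search in intuitionistic implicational logic in two ways: by a possibly infinite lambda-term with sums, and by a finite lambda-term with sums and fixed points. Their main theorem says that the second denotes the first. We give a short proof of this theorem, for all sequents and with their definitions. The earlier proofs first determine how an operation called decontraction acts on solution spaces, and then argue by induction on the finite term. We replace both stages by one bisimulation, obtained by closing the equations to be proved under a decontraction rule. It needs only a pigeonhole argument for termination and a check on the top layer of a term. The decontraction lemma, on which the earlier proofs rest, becomes a corollary.
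\end{abstract}

\section{Introduction}\label{sec:intro}

The search for a long normal proof of an implicational sequent $\sigma$ alternates between two steps. Premisses of the goal are moved to the context, and then a hypothesis that ends in the remaining atom is selected. Recording every selection, to any depth, gives a possibly infinite term $\Sp(\sigma)$, the \emph{full solution space} of $\sigma$. The search need not ever meet the same sequent twice, because it keeps acquiring new names for formulas it has already assumed. If such repetitions are nevertheless treated as loops, one gets a finite term $\F(\sigma)$. In the semantics of that term, each passage through a loop applies \emph{decontraction}, which adds the alternatives offered by the new names.

These constructions are due to Esp\'{\i}rito Santo, Matthes and Pinto. Their main result is the equivalence theorem \cite[Theorem~2]{EMP}:
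\[
\sem{\F(\sigma)}=\Sp(\sigma)\qquad\text{for every sequent $\sigma$.}
\]
The proofs known to us \cite{EMP13,EMP,EMP19} have two stages. The first is a lemma saying that decontraction sends full solution spaces to full solution spaces. The second is an induction on the finite term, in which a fixed point is identified by uniqueness.

We prove the theorem in one stage. We collect the pairs of infinite terms that ought to be equal, close this collection under a rule for decontraction, and check that the result is a bisimulation. The check is short because every loop returns to a sum, whose top layer is known, and decontraction keeps a correct top layer correct. We never have to work out what a decontraction, or a composite of decontractions, does further down. In comparison with \cite{EMP}:
\begin{enumerate}
\item The three coinductions leading to the decontraction lemma, and the structural induction that follows them, give way to one coinduction. The notion of maximal decontraction disappears, and fixed points are only unfolded.
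\item The typing system for finite terms is not needed.
\item Termination of $\F$ takes one paragraph, which also bounds the nesting of fixed points quadratically in the number of subformulas. The bound in \cite{EMP} is exponential.
\end{enumerate}
No result of the earlier papers is assumed.

Section~\ref{sec:background} introduces forests and solution spaces. Section~\ref{sec:decontraction} contains the check on decontraction. Section~\ref{sec:finitary} defines the finite representation and proves the theorem. Section~\ref{sec:final} discusses earlier work. An appendix verifies that the interpretation of finite terms is well defined, which the statement of the theorem presupposes.

\section{Background}\label{sec:background}

Formulas $A,B,C$ are built from atoms $p$ by implication. Each formula has a unique form $B_1\impl\cdots\impl B_k\impl p$ with $k\ge0$, abbreviated $\vec B\impl p$; the atom $p$ is its \emph{target}. A context $\Gamma$ is a finite set of declarations $x:A$ of distinct variables, and $|\Gamma|$ is the set of formulas declared in it. We write $\Gamma,\Delta$ only for contexts with disjoint domains. A sequent $\sigma$ is a pair $\seq\Gamma A$. The letter $\rho$ is reserved for \emph{atomic} sequents $\seq\Gamma p$.

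\emph{Forests} are generated coinductively by
\[
M,N\ ::=_{\mathit{co}}\ \lambda x^A.N\ \mid\ E_1+\cdots+E_n
\qquad\qquad
E\ ::=_{\mathit{co}}\ y\tuple{N_1,\ldots,N_k}
\]
with $n,k\ge0$. The variable $y$ is the \emph{head} of the summand $y\tuple{N_j}_j$. All our forests have finitely many free variables. Equality of forests is bisimilarity, where bound variables may be renamed and sums are read as sets. We use it in the following form.

\begin{definition}[Matching]\label{def:match}
Let $R$ be a relation on forests. We say that $M$ \emph{matches} $N$ \emph{up to} $R$ in either of two cases.
\begin{enumerate}
\item For some $A$ and all but finitely many $x$, we have $M=\lambda x^A.M'$ and $N=\lambda x^A.N'$ with $M'\R N'$.
\item Both are sums, and each summand of either has a partner in the other. Here $y\tuple{M_j}_j$ in $M$ and $y\tuple{N_j}_j$ in $N$, with the same head and arity, are \emph{partners} if $M_j\R N_j$ for all $j$.
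\end{enumerate}
$R$ is a \emph{bisimulation} if every pair in $R$ matches up to $R$.
\end{definition}

The principle of coinduction says that forests related by a bisimulation are equal.

\begin{definition}[Full solution spaces]
The forest $\Sp(\sigma)$ is defined corecursively by
\begin{align}
\sol\Gamma{A\impl B}&=\lambda x^A.\,\sol{\Gamma,x:A}B,\tag{S1}\label{S1}\\
\sol\Gamma p&=\sum_{(y:\vec B\impl p)\in\Gamma}y\tuple{\sol\Gamma{B_j}}_j.\tag{S2}\label{S2}
\end{align}
\end{definition}

\section{Decontraction}\label{sec:decontraction}

Write $\Gamma\le\Gamma'$ if $\Gamma\subseteq\Gamma'$ and $|\Gamma|=|\Gamma'|$. Thus $\Gamma'$ only adds new names for formulas of $\Gamma$.

\begin{definition}[Decontraction]
Let $\Gamma\le\Gamma'$. The \emph{copies} of a variable $z$ are $z$ itself and, if $(z:A)\in\Gamma$, all $w$ with $(w:A)\in\Gamma'\setminus\Gamma$. The forest $[\Gamma'/\Gamma]N$ is defined corecursively by
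\begin{align*}
[\Gamma'/\Gamma]\,\lambda x^A.N&=\lambda x^A.[\Gamma'/\Gamma]N\qquad(x\notin\dom(\Gamma')),\\
[\Gamma'/\Gamma]\sum_i z_i\tuple{N_{ij}}_j&=\sum_i\ \sum_{w\text{ copy of }z_i}w\tuple{[\Gamma'/\Gamma]N_{ij}}_j.
\end{align*}
For $\rho=(\seq\Gamma p)$ and $\rho'=(\seq{\Gamma'}p)$, with the same atom, we also write $\rho\le\rho'$ and $[\rho'/\rho]N$.
\end{definition}

Our bisimulation will be closed under the following rule, for all $\Gamma\le\Gamma'$, all $\Delta$ with domain disjoint from that of $\Gamma'$, and all $C$:
\begin{equation}
\text{if}\quad N\R\sol{\Gamma,\Delta}C\quad\text{then}\quad[\Gamma'/\Gamma]N\R\sol{\Gamma',\Delta}C.\tag{D}\label{D}
\end{equation}
The context $\Delta$ receives the variables whose binders the operation has passed. The next lemma concerns top layers only and involves neither induction nor coinduction.

\begin{lemma}[Decontraction preserves matching]\label{lem:step}
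Let $R$ be closed under \eqref{D}, and let $\Gamma,\Gamma',\Delta$ be as in that rule. If $N$ matches $\sol{\Gamma,\Delta}C$ up to $R$, then $[\Gamma'/\Gamma]N$ matches $\sol{\Gamma',\Delta}C$ up to $R$.
\end{lemma}
\begin{proof}
Case $C=A\impl B$. For all but finitely many $x$, we have $N=\lambda x^A.N'$ with $N'\R\sol{\Gamma,\Delta,x:A}B$, and the forests to be matched are
\[
\lambda x^A.[\Gamma'/\Gamma]N'\qquad\text{and}\qquad\lambda x^A.\sol{\Gamma',\Delta,x:A}B.
\]
Their bodies are related by \eqref{D}, with $\Delta,x:A$ in place of $\Delta$.

Case $C=p$. The heads of the sum $N$ are exactly the variables of $\Gamma,\Delta$ with target $p$. Take a summand $z\tuple{N_j}_j$ of $N$, with $z:\vec B\impl p$, so that $N_j\R\sol{\Gamma,\Delta}{B_j}$ for all $j$. Each copy $w$ of $z$ has type $\vec B\impl p$ in $\Gamma',\Delta$, and by \eqref{D} the summands
\[
w\tuple{[\Gamma'/\Gamma]N_j}_j\qquad\text{and}\qquad w\tuple{\sol{\Gamma',\Delta}{B_j}}_j
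\]
are partners. This accounts for all summands of $[\Gamma'/\Gamma]N$. It also accounts for all summands of $\sol{\Gamma',\Delta}p$. Indeed, a variable of $\Gamma,\Delta$ is a copy of itself, and a variable of $\Gamma'\setminus\Gamma$ is a copy of a variable of the same type in $\Gamma$, because $|\Gamma'|=|\Gamma|$.
\end{proof}

\section{Finitary representation of solution spaces}\label{sec:finitary}

\subsection{Finitary forests and their interpretation}

\emph{Finitary forests} are generated inductively by
\[
T\ ::=\ \lambda x^A.T\ \mid\ X^\rho\ \mid\ \gfp X^\rho.\sum_i y_i\tuple{T_{ij}}_j ,
\]
where $X,Y$ range over fixed-point variables. An abstraction $\lambda x^A$ also binds $x$ in the annotations $\rho$. The operator $\gfp X^\rho$ binds the occurrences $X^{\rho'}$ with $\rho\le\rho'$. A term is \emph{well-bound} if $\rho\le\rho'$ holds whenever $X^{\rho'}$ is free in the body of a subterm $\gfp X^\rho.\,\cdots$. It is \emph{closed} if it has no free fixed-point variable.

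An \emph{environment} $\xi$ is a finite list of entries $X^\rho\mapsto N$, with distinct names $X$ and forests $N$. It is \emph{admissible} for $T$ if, for every $X^{\rho'}$ free in $T$, it has an entry for some $X^\rho$ with $\rho\le\rho'$.

\begin{definition}[Interpretation]\label{def:sem}
For well-bound $T$ and admissible $\xi$, the forest $\sem T_\xi$ is given by
\begin{align*}
\sem{\lambda x^A.T}_\xi&=\lambda x^A.\sem T_\xi,\\
\sem{X^{\rho'}}_\xi&=[\rho'/\rho]\,\xi(X^\rho),\quad\text{where $X^\rho\in\dom(\xi)$},\\
\sem{\gfp X^\rho.\textstyle\sum_i y_i\tuple{T_{ij}}_j}_\xi&=\text{the $N$ such that }N=\textstyle\sum_i y_i\tuple{\sem{T_{ij}}_{\xi,X^\rho\mapsto N}}_j.
\end{align*}
Bound names are chosen fresh for $\xi$, and an empty environment is omitted.
\end{definition}

This is the general-purpose interpretation of \cite{EMP}. The equation for $N$ is guarded by the heads $y_i$ and has exactly one solution (Appendix~\ref{app}). We shall use only that $N$ satisfies it.

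\subsection{The finitary representation}

\begin{definition}[Finitary representation]\label{def:F}
Let $\Xi$ be a list of declarations $X:\rho$ with distinct names $X$. Define
\begin{align}
\F(\seq\Gamma{A\impl B};\Xi)&=\lambda x^A.\,\F(\seq{\Gamma,x:A}B;\Xi),\tag{F1}\label{F1}\\
\F(\rho;\Xi)&=X^\rho,\tag{F2}\label{F2}\\
\F(\rho;\Xi)&=\gfp Y^\rho.\sum_{(y:\vec B\impl p)\in\Gamma}y\tuple{\F(\seq\Gamma{B_j};\Xi,Y:\rho)}_j,\tag{F3}\label{F3}
\end{align}
where $\rho=(\seq\Gamma p)$ and $x,Y$ are fresh. Clause \eqref{F2} applies if $\Xi$ contains a declaration $X:\rho_0$ with $\rho_0\le\rho$, and the last such declaration is taken. Otherwise \eqref{F3} applies. We write $\F(\sigma)$ when $\Xi$ is empty.
\end{definition}

In \cite{EMP}, all abstractions $\lambda\vec z$ for a goal $\seq\Gamma{\vec A\impl p}$ are produced at once, and a declaration $X:(\seq\Theta p)$ is used when $\Theta\subseteq\Gamma$ and $|\Theta|=|\Gamma,\vec z:\vec A|$. As the $\vec z$ are fresh for $\Theta$, this says $\Theta\le(\Gamma,\vec z:\vec A)$. So the two definitions give the same function.

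\begin{lemma}[Termination and binding]\label{lem:F}
For all $\sigma$ and $\Xi$, the recursion for $\F(\sigma;\Xi)$ terminates. The result is well-bound, and every environment with domain $\Xi$ is admissible for it. In particular, $\F(\sigma)$ is closed.
\end{lemma}
\begin{proof}
Let the formulas of $\sigma$ have $k$ subformulas in all, $a$ of them atoms. Along a chain of recursive calls, contexts only grow, and goals and hypotheses stay among these $k$ formulas. Suppose \eqref{F3} is applied to $\seq{\Gamma_1}p$, and the chain later reaches $\seq{\Gamma_2}p$, where $|\Gamma_2|$ has as many elements as $|\Gamma_1|$. Then $\Gamma_1\le\Gamma_2$, and the earlier sequent is in the list, so \eqref{F2} ends the chain. Hence a chain uses \eqref{F3} at most once for each atom and each cardinality, so at most $a(k+1)$ times. Since \eqref{F1} shortens the goal, every chain is finite. Each call makes finitely many calls, so the recursion terminates.

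At each call, the list consists of $\Xi$ followed by the enclosing fixed-point binders, all with distinct names. An occurrence $X^\rho$ is produced only if this list contains $X:\rho_0$ with $\rho_0\le\rho$. This gives the remaining claims.
\end{proof}

\subsection{Equivalence of the representations}

\begin{theorem}[Equivalence]\label{thm:main}
For every sequent $\sigma$, the term $\F(\sigma)$ is a closed, well-bound finitary forest, and $\sem{\F(\sigma)}=\Sp(\sigma)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:F} gives the first claim, and allows us to put $V(\sigma;\xi):=\sem{\F(\sigma;\dom(\xi))}_\xi$ for any environment $\xi$. Interpreting the three clauses for $\F$ gives three cases, where $\rho=(\seq\Gamma p)$:
\begin{align}
V(\seq\Gamma{A\impl B};\xi)&=\lambda x^A.\,V(\seq{\Gamma,x:A}B;\xi)&&\text{for every fresh $x$},\tag{V1}\label{V1}\\
V(\rho;\xi)&=[\rho/\rho_0]\,\xi(X^{\rho_0})&&\text{with $\rho_0\le\rho$},\tag{V2}\label{V2}\\
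V(\rho;\xi)&=\sum_{(y:\vec B\impl p)\in\Gamma}y\tuple{V(\seq\Gamma{B_j};\xi')}_j&&\text{with $\xi'=(\xi,\,Y^\rho\mapsto V(\rho;\xi))$}.\tag{V3}\label{V3}
\end{align}
Call an environment \emph{reachable} if it arises from the empty one by finitely many steps $\xi\mapsto\xi'$ as in case \eqref{V3}. Let $R$ be the least relation that is closed under \eqref{D} and satisfies
\begin{equation}
V(\sigma;\xi)\R\Sp(\sigma)\qquad\text{for all $\sigma$ and all reachable $\xi$.}\tag{$*$}\label{gen}
\end{equation}
Since $\sem{\F(\sigma)}=V(\sigma;\emptyset)$, it suffices to show that $R$ is a bisimulation. By Lemma~\ref{lem:step}, the pairs of $R$ that match up to $R$ are closed under \eqref{D}. By minimality of $R$, it remains to show that the pairs \eqref{gen} match up to $R$.

In case \eqref{V1}, compare with \eqref{S1}: the bodies are related by \eqref{gen}.

In case \eqref{V3}, compare with \eqref{S2}: the heads are the same, and the arguments are related by \eqref{gen}, because $\xi'$ is reachable.

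In case \eqref{V2}, the entry $\xi(X^{\rho_0})$ was created by a step \eqref{V3} from some reachable $\xi_0$, so it equals $V(\rho_0;\xi_0)$. By the case just treated, it matches $\Sp(\rho_0)$ up to $R$. By Lemma~\ref{lem:step} with $\Delta$ empty, $[\rho/\rho_0]\,\xi(X^{\rho_0})$ matches $\Sp(\rho)$ up to $R$.
\end{proof}

\begin{example}
Let $\Gamma_1=\{x:(p\impl p)\impl p,\ y:p\}$ and $\Gamma_2=\Gamma_1,z:p$, and put $\rho_i=(\seq{\Gamma_i}p)$. The sequent $\rho_1$ arises in the search for the type $((p\impl p)\impl p)\impl p$, a running example of \cite{EMP}. We have $\F(\rho_1)=\gfp Y^{\rho_1}.\,x\tuple{\lambda z^p.Y^{\rho_2}}+y$, and its interpretation $N$ satisfies
\begin{align*}
N&=x\tuple{\lambda z^p.[\Gamma_2/\Gamma_1]N}+y,\\
[\Gamma_2/\Gamma_1]N&=x\tuple{\lambda u^p.[\Gamma_2/\Gamma_1]\,[\Gamma_1,u:p/\Gamma_1]N}+y+z.
\end{align*}
Each round adds a decontraction, and the proof does not simplify the resulting composites. From $N\R\Sp(\rho_1)$, rule \eqref{D} relates $[\Gamma_1,u:p/\Gamma_1]N$ to $\sol{\Gamma_1,u:p}p$. A second use of the rule, with $\Delta=\{u:p\}$, relates the body of $\lambda u^p$ to $\sol{\Gamma_2,u:p}p$.
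\end{example}

The two intermediate statements of the proof in \cite{EMP} now follow from the theorem. The first item below, with $\Delta$ empty, is the decontraction lemma \cite[Lemma~13]{EMP}. The second is the statement proved there by structural induction.

\begin{corollary}\leavevmode
\begin{enumerate}
\item If $\Gamma\le\Gamma'$ and $\Gamma',\Delta$ is a context, then $[\Gamma'/\Gamma]\sol{\Gamma,\Delta}C=\sol{\Gamma',\Delta}C$.
\item If $\xi(X^\rho)=\Sp(\rho)$ for all $X^\rho\in\dom(\xi)$, then $\sem{\F(\sigma;\dom(\xi))}_\xi=\Sp(\sigma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. By the theorem and \eqref{gen}, $R$ relates $\sol{\Gamma,\Delta}C$ to itself. Apply \eqref{D}, and recall that $R$ is a bisimulation.

2. By the theorem, each entry $\xi(X^\rho)$ equals $V(\rho;\emptyset)$, which falls under case \eqref{V3}. So the proof of the theorem remains valid if reachable environments may start from $\xi$ as well as from the empty environment.
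\end{proof}

\section{Final remarks}\label{sec:final}

\textbf{Contribution.} The theorem and the objects it speaks of belong to Esp\'{\i}rito Santo, Matthes and Pinto. The comparison of heads in Lemma~\ref{lem:step} also occurs, in essence, in their proofs of the decontraction lemma. Our contribution is the relation $R$, which makes this one comparison suffice for the whole theorem. Their typing system is of independent interest but plays no part in the argument. If one wants $\F(\sigma)$ to be typed, it is enough to observe, as they do, that the clauses for $\F$ follow the typing rules.

\medskip\noindent
\textbf{Related work.} The first proof of equivalence \cite[Theorem~24]{EMP13} concerns a different operation, co-contraction, which enlarges both of its contexts when it passes a binder. The corresponding lemma is proved there by a direct bisimulation, and the induction on the finite term comes afterwards.

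For the present operation, \cite[Section~4.3]{EMP} uses three coinductions. They show that solution spaces are maximally decontracted, that on such forests the contexts of a decontraction may be enlarged, and finally the decontraction lemma. A footnote there points out that the first two can be replaced by one coinduction, for an auxiliary identity that carries an additional context. That footnote is the closest precedent for the context $\Delta$ in \eqref{D}. The route it suggests still has two coinductions followed by the structural induction.

The simplified semantics of \cite{EMP19} interprets $X^\rho$ as $\Sp(\rho)$ by definition and does not take fixed points. Equivalence for that semantics has an easy inductive proof. To deduce Theorem~\ref{thm:main} from it, however, one uses the decontraction lemma and uniqueness of fixed points again (Lemma~12 of the arXiv version). The approach has also been extended to polarized logic \cite{EMP21}, which we do not treat.

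Closing a relation under an operation that preserves one-step matching is the standard method of bisimulation ``up to'', developed by Milner \cite{Milner} and Sangiorgi \cite{Sangiorgi}. Rule \eqref{D} resembles bisimulation up to substitutions; see, for example, \cite{BBLR}. Our termination argument is the usual count behind the polynomial-space bound for inhabitation \cite{Urzyczyn}: along a branch, the set of assumed formulas can grow only linearly often. The monotonicity of contexts is also noted in \cite[Section~5.3]{EMP}, where the recursion depth is bounded by $a\cdot2^k$. The proof of Lemma~\ref{lem:F} gives $a(k+1)$ nested fixed points.

\begin{thebibliography}{9}

\bibitem{BBLR}
F.~Bonchi, T.~van Bussel, M.~D. Lee and J.~Rot.
Bisimilarity of open terms in stream GSOS.
arXiv:1811.03606, 2018.

\bibitem{EMP13}
J.~Esp\'{\i}rito Santo, R.~Matthes and L.~Pinto.
A coinductive approach to proof search.
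In \emph{Proceedings of FICS 2013}. arXiv:1309.0892.

\bibitem{EMP}
J.~Esp\'{\i}rito Santo, R.~Matthes and L.~Pinto.
A coinductive approach to proof search through typed lambda-calculi.
arXiv:1602.04382, first posted in 2016. We refer to the revised version.

\bibitem{EMP19}
J.~Esp\'{\i}rito Santo, R.~Matthes and L.~Pinto.
Inhabitation in simply typed lambda-calculus through a lambda-calculus for proof search.
\emph{Mathematical Structures in Computer Science} 29(8), 2019. arXiv:1604.02086.

\bibitem{EMP21}
J.~Esp\'{\i}rito Santo, R.~Matthes and L.~Pinto.
Coinductive proof search for polarized logic with applications to full intuitionistic propositional logic.
In \emph{TYPES 2020}, LIPIcs, article~4, 2021.

\bibitem{Milner}
R.~Milner.
\emph{Communication and Concurrency}.
Prentice Hall, 1989.

\bibitem{Sangiorgi}
D.~Sangiorgi.
On the bisimulation proof method.
\emph{Mathematical Structures in Computer Science} 8(5), 1998.

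\bibitem{Urzyczyn}
P.~Urzyczyn.
Inhabitation in typed lambda-calculi (a syntactic approach).
In \emph{TLCA 1997}, LNCS 1210, Springer, 1997.

\end{thebibliography}

\appendix
\section{Technical appendix on guarded fixed points}\label{app}

In \cite{EMP}, Definition~\ref{def:sem} is justified by an appeal to guardedness. For completeness we spell out this standard argument.

Represent forests by \emph{trees} in which bound variables are de Bruijn indices and sums are lists. A sum is a single node, labelled with its heads and their arities, whose children are the arguments. Present the sums and contexts in finitary forests as lists too, so that decontraction acts on trees.

We compare trees to depth $d$ in two ways. Write $M\equiv_dN$ if they are identical at all nodes of depth less than $d$. Let $\approx_0$ relate all trees, and let $M\approx_{d+1}N$ mean that both are abstractions with the same type and $\approx_d$-related bodies, or that both are sums matching up to $\approx_d$. These equivalence relations decrease with $d$. Since sums are finite, two trees represent the same forest exactly when they are $\approx_d$-related for every $d$. Let $\sim_d$ stand for either family, extended pointwise to environments with the same domain. Abstraction and decontraction preserve $\sim_d$, by induction on $d$.

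We show by induction on well-bound $T$ that, for admissible environments of trees, $\sem T_\xi$ exists, its free variables occur free in $T$ or $\xi$, and $\xi\sim_d\xi'$ implies $\sem T_\xi\sim_d\sem T_{\xi'}$. Variables and abstractions are covered by the preceding remark. For a fixed point, let $\Phi_\xi(N)$ be the right-hand side of its equation. The extended environment is admissible because $T$ is well-bound, and the induction hypothesis gives
\[
\xi\sim_d\xi'\ \text{ and }\ N\sim_dN'\qquad\text{imply}\qquad\Phi_\xi(N)\sim_{d+1}\Phi_{\xi'}(N').
\]
Taking $\equiv_d$, we see that the iterates of $\Phi_\xi$ on the empty sum stabilize at every depth. Their limit solves the equation and inherits the bound on free variables. If $N$ and $N'$ are solutions for $\xi$ and $\xi'$, where $\xi\sim_d\xi'$, the displayed implication gives $N\sim_eN'$ successively for $e=0,\ldots,d$. This completes the induction.

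For $\approx_d$, the last step only requires the equations to hold between the represented forests. Hence the solution is unique as a forest and does not depend on the trees chosen to represent the environment.

\end{document}
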